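# The computational cost of model selection for trigonometric exponential families of increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a density on $[0,1]$ whose logarithm is bounded by a given constant and is spanned by $1$ and an unknown subset of the functions $\cos 2\pi jx$, $j\le m$. The nonzero coefficients of the cosines are at least $\tau$ in absolute value, where $\tau\le 1/64$. The $p$-value criteria of Mielniczuk and Wojtyś (2013) look for such a subset by fitting $2^m$ models, or $O(m)$ models in their greedy form. We study how much computation is needed. Put $\kappa=\log(1/\tau)+\log m/\log\{2+\log m/\log(1/\tau)\}$. We construct a rule that finds the subset at cost $e^{O(\kappa)}$. Every rule, and even every test of uniformity against a single unknown cosine, is shown to cost $e^{\Omega(\kappa)}$, provided that worst-case bounded distance decoding of lattices requires quantum circuits of exponential size. Under this hypothesis the optimal cost for $\tau=m^{-1/K}$, $K\ge2$, is $m^{\Theta(1/\log K)}$. For fixed $\tau$, the classical form of the hypothesis already implies that uniformly consistent selection from $n$ observations at polynomial cost is possible if and only if $m\le n^{O(\log\log n)}$.

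**Keywords** Computational complexity · Exponential family · Greedy algorithm · Lattice decoding · Model selection · Test of uniformity

## 1 Introduction

Suppose that a sample $X_1,\dots,X_n$ comes from a density on $[0,1]$ whose logarithm is a combination of some of the first $m$ functions of an orthonormal system. The task is to find which functions occur. Mielniczuk and Wojtyś (2013), building on Barron and Sheu (1991), proved that criteria based on $p$-values of likelihood ratio tests do this consistently when $m$ grows with $n$. For a bounded system their conditions include $m=o(\sqrt n)$. They also gave greedy versions of the criteria, which reduce the number of fitted models from $2^m$ to $O(m)$.

Two questions remain: how long may the list be, and how much of it must be searched? Here the data are only $n$ numbers and the candidate functions are given by a formula. Thus, unlike in regression, a rule need not spend time $m$ on reading its input. The same issue arises in blind searches for periodicity in photon arrival times, where Meinshausen et al. (2009) studied the power attainable under a computational constraint.

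We answer both questions for the cosine system and bounded log-densities, up to constants in the exponents and with lower bounds that rest on a worst-case hypothesis about lattices. Let $\tau\le1/64$ be a lower bound on the absolute values of the nonzero coefficients, and put

$$L=\log m,\qquad \ell=\log(1/\tau),\qquad \kappa=\ell+\frac{L}{\log(2+L/\ell)}.\tag{1}$$

Theorem 1 gives a rule that needs only $\tau^{-O(1)}\log m$ observations. With a suitably larger sample its cost is $e^{O(\kappa)}$. Theorem 2 converts any test of uniformity against one unknown cosine into an algorithm that decodes arbitrary lattices. Both theorems are unconditional.

If decoding is exponentially hard for quantum circuits, it follows that the optimal cost is $e^{\Theta(\kappa)}$ for all such $m$ and $\tau$ (Theorem 3). Theorem 4 then identifies the lists that can be handled at cost polynomial in $n$. For fixed $\tau$ they have length $n^{O(\log\log n)}$, whereas the statistical limit is exponential in $n$. In this case hardness for classical circuits suffices.

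The upper bound adapts known ideas. Repeated differencing of observations is due to Blum et al. (2003) and, on cyclic groups, to Bleichenbacher (see De Mulder et al. 2013). A single round of it is used in pulsar searches (Atwood et al. 2006). We combine it with the sample amplification of Lyubashevsky (2005), a tree search as in Kushilevitz and Mansour (1993), and the method of Frank and Wolfe (1956). Feldman et al. (2009) find large Fourier coefficients from random examples on the Boolean cube.

The main contribution is the lower bound. Regev (2004) first related lattice problems in dimension $d$ to the detection of a periodic density, with $\log m$ of order $d^2$. For one-dimensional noisy linear equations, the results of Regev (2009), Brakerski et al. (2013) and Gama et al. (2016) lower this to order $d\log d$. Such reductions lead to the exponent $L/\log L$. This is the order of $\kappa$ for fixed $\tau$, but it falls below the trivial sample size bound when $\tau$ is a fixed power of $m$. Our reduction needs only

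$$\log m\asymp d\log(2+d/\ell),$$

which matches the upper bound at every signal strength. It also produces samples from the exponential family itself. The closest result known to us is that of Brakerski et al. (2021), who obtain a similar exponent for the dual problem of finding $k$ random numbers with sum zero. Aggarwal et al. (2023) study lattice reductions that are allowed exponential time.

The reduction uses the quantum sampling step of Regev (2009), a rejection step like that of Bruna et al. (2021), random sublattices as in Khot (2005), and a chain of lattices as in Becker et al. (2014). To our knowledge two elements are new. One is the use of the quantum step along a chain with cyclic quotients and a signal that may be exponentially weak in $d$. The other is the conversion of a single harmonic of unknown frequency into a member of the exponential family.

Section 2 defines the cost of a rule, states the lattice hypotheses and lists auxiliary lemmas. Section 3 contains the selection rule, the reduction and their consequences. The auxiliary lemmas are proved in the Appendix.

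## 2 Selection rules, lattice decoding and auxiliary results

### 2.1 Exponential families and the cost of a rule

Throughout, $m\ge3$, $0<\tau\le1/64$ and $B\ge1$. Consider densities on $[0,1]$ of the form

$$f(x)=\exp\Big\{\sum_{j=0}^m\theta_j\cos2\pi jx\Big\},\qquad t=\{j\ge1:\theta_j\ne0\},\tag{2}$$

where $\theta_0$ is determined by normalization. Let $\mathcal F(m,\tau,B)$ consist of those with $\|\log f\|_\infty\le B$ and $|\theta_j|\ge\tau$ for $j\in t$. No further restriction is put on $|t|$. The class contains the uniform density $f_0$ and the densities

$$f_k(x)\propto\exp\{\tau\cos2\pi kx\},\qquad k=1,\dots,m.$$

The map $x\mapsto\pm x/2 \bmod 1$, with a random sign, turns the families generated by the basis $\cos\pi jx$ into (2). The map $x\mapsto2\min(x,1-x)$ turns them back. Hence all results also apply to that basis.

A *rule* is a Boolean circuit whose inputs are fair coin tosses and finitely many leading binary digits of each observation. Its *cost* is the number of its gates, inputs included. In particular, the cost is at least $n$. Our upper bounds are attained by ordinary randomized algorithms and also bound their running time.

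A selection rule outputs a list $\hat t$ of indices. Let $T_{\rm sel}(m,\tau,B)$ be the least cost, over all sample sizes, of a rule with $P_f(\hat t=t)\ge2/3$ for all $f\in\mathcal F(m,\tau,B)$. An *$(m,\tau)$-test* is a rule that rejects with probability at most $1/3$ under $f_0$ and at least $2/3$ under each of $f_1,\dots,f_m$. Let $T_{\rm test}(m,\tau)$ be its least cost. Rejecting when $\hat t\neq\emptyset$ shows that $T_{\rm test}\le2T_{\rm sel}$.

We describe algorithms using real arithmetic and simulation from explicit densities. They are implemented by carrying polynomially many digits and truncating rejection sampling after polynomially many trials. This changes the law of the digits that are read by less than any prescribed inverse polynomial of the cost, in total variation.

Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. For a distribution $\mu$ on $\mathbb Z_N$ put $\hat\mu(j)=\sum_a\mu(a)\chi(ja/N)$. Let $|h|_N$ be the distance from $h$ to $N\mathbb Z$. For a sample of size $n$ put

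$$\nu=\log(n/\log m).$$

### 2.2 Lattice decoding and basic assumptions

All lattices have full rank in $\mathbb R^d$. For a lattice $\Lambda$, let $\lambda_1(\Lambda)$ be the length of its shortest nonzero vector, and let

$$\Lambda^*=\{w:\langle w,v\rangle\in\mathbb Z\text{ for all }v\in\Lambda\}$$

be its dual. The discrete Gaussian distribution $D_{\Lambda,r}$ gives $w\in\Lambda$ a mass proportional to $\exp(-\pi\|w\|^2/r^2)$.

An instance of *bounded distance decoding* with gap $\gamma>2$, denoted $\mathrm{BDD}_\gamma$, consists of a basis of $\Lambda\subset\mathbb Z^d$, a rational number $0<\rho\le\lambda_1(\Lambda)/\gamma$, and a rational point $y$ within distance $\rho$ of $\Lambda$. The solution is the point of $\Lambda$ closest to $y$. We consider two hypotheses.

- **(LQ)** There are $a,c>0$ such that, for all large $d$, every quantum circuit that solves each $d$-dimensional instance of $\mathrm{BDD}_{6\sqrt d}$ of bit length at most $d^a$ with probability at least $2/3$ has at least $2^{cd}$ gates.
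- **(LC)** The same holds for classical randomized circuits.

Hypothesis (LC) is the weaker one. Both concern the worst case and involve no distribution on instances. Up to polynomial changes of the gap, decoding is equivalent to approximating $\lambda_1$ (Lyubashevsky and Micciancio 2009). All algorithms known to us for these problems with polynomial gap, classical or quantum, take time $2^{\Omega(d)}$.

### 2.3 Auxiliary lemmas

The first two lemmas find large Fourier coefficients without going through all frequencies.

**Lemma 1** *Let $N=2^p$ and let $\mu$ be a distribution on $\mathbb Z_N$ with $A^{-1}\le N\mu(a)\le A$ for all $a$. Let $\eta,\delta\in(0,1/2]$ and let $s\ge0$ be an integer. From independent draws of $\mu$ one can compute, with probability at least $1-\delta$, a list containing every $j$ with $|\hat\mu(j)|\ge\eta$. The cost is polynomial in $A$, $p$, $2^{p/(s+1)}$, $\eta^{-2^s}$ and $\log(1/\delta)$.*

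**Lemma 2** *For every $A\ge1$ there is a constant $C$ with the following property. Let $0<\eta\le1/2$ and $n\ge\eta^{-C}\log m$. From $n$ independent observations with density $g\le A$ one can compute, with probability at least $1-n^{-3}$, the nonzero entries of a vector $(g_0,\dots,g_m)$ such that*

$$\max_{0\le j\le m}\Big|g_j-\int_0^1g(x)\cos2\pi jx\,dx\Big|\le\eta.$$

*The cost is at most $n^Cm^{C/\log(2+u)}$, where $u=\nu/\log(1/\eta)$.*

The next two lemmas turn a decoding problem into a sample from one of the densities $f_k$. We use the conditions

$$\rho\le\lambda_1(\Lambda)/2,\qquad r\lambda_1(\Lambda)\ge2\sqrt d,\qquad \pi r^2\rho^2\le\ell/2.\tag{3}$$

**Lemma 3** *Let $\Lambda'\subset\Lambda$ have odd prime index $N$, let $z\in\Lambda\setminus\Lambda'$, and assume (3). Let $y$ be within distance $\rho$ of $hz+\Lambda'$, where $h$ is unknown. Fix integers $h_0$ and $2\le M\le N/2$, and put $k=|h-h_0|_N$. From one draw of $D_{(\Lambda')^*,r}$ one can generate, in polynomial time, a variable whose law is within $4^{-d}$ in total variation of the density $1+\beta\cos2\pi kx$. The number $\beta$ is nonrandom, and*

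*(i) $\beta=0$ if $k=0$ or $k\ge M$;*

*(ii) $2\tau\le\beta\le1/2$ if $1\le k\le M/2$.*

**Lemma 4** *We have $\|f_k-1\|_\infty\le2\tau$. Moreover, for every $\beta'\ge2\tau$ there is an efficiently computable random map of $[0,1)$ that preserves $f_0$ and has the following property for all $k\ge1$ and $0\le\beta\le1$. It sends the density $1+\beta\cos2\pi kx$ to a density within $|\beta-\beta'|/2$ of $f_k$ in total variation.*

**Lemma 5** *Let $Q\ge2$ and let $N\ge(5Q)^d$ be prime. Let $\Lambda'$ be the kernel of a uniformly chosen nonzero homomorphism $\Lambda\to\mathbb Z_N$. Then $\Lambda'$ has index $N$, and $\lambda_1(\Lambda')\ge Q\lambda_1(\Lambda)$ with probability at least $1-2^{-d}$.*

## 3 Main results

Section 3.1 contains the upper bound and Sect. 3.2 the reduction. They are combined in Sect. 3.3. We first collect the published facts about lattices that will be used.

**Lemma 6** *For rational lattices of dimension $d$ the following hold.*

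*(i) In polynomial time one can find a lattice point whose distance to a given point is at most $2^{d/2}$ times the least possible. Given a basis whose Gram–Schmidt vectors are all longer than $2\rho$, one can find in polynomial time the closest lattice point to any point within distance $\rho$ of the lattice.*

*(ii) Let $\rho<\lambda_1(\Lambda)/2$. Suppose that an oracle returns the closest point of $\Lambda$ to any point within distance $\rho$ of $\Lambda$. Then a polynomial-time quantum algorithm using this oracle samples from $D_{\Lambda^*,\sqrt{d/2}/\rho}$, with total variation error $2^{-\Omega(d)}$.*

*(iii) For $2\le k\le d$ one can find a nonzero lattice vector of length at most $k^{O(d/k)}\lambda_1$ in randomized time $2^{O(k)}$ times a polynomial.*

*(iv) The lattice $\Lambda^*$ contains $d$ linearly independent vectors of length at most $d/\lambda_1(\Lambda)$.*

*(v) Given a basis of $\Lambda$ whose Gram–Schmidt vectors have length at most $r\{\pi/\log(2d+4)\}^{1/2}$, one can sample from $D_{\Lambda,r}$ in classical randomized polynomial time.*

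Part (i) is due to Babai (1986). Part (ii) is Lemma 3.14 of Regev (2009), whose proof gives the exponentially small error. Part (iii) combines Schnorr (1987) with Ajtai et al. (2001). Part (iv) is the transference theorem of Banaszczyk (1993), and (v) is Lemma 2.3 of Brakerski et al. (2013).

### 3.1 A fast selection rule

**Theorem 1** (Upper bound) *For every $B\ge1$ there is $C\ge1$ with the following property. If $n\ge\tau^{-C}\log m$, then some rule based on $n$ observations satisfies*

$$\inf_{f\in\mathcal F(m,\tau,B)}P_f(\hat t=t)\ge1-1/n$$

*and has cost at most $n^Cm^{C/\log(2+\nu/\ell)}$.*

*Proof* Let $u^*=\log f$. We have $|\theta_0|\le B$, and Parseval's identity gives

$$\sum_{j\ge1}|\theta_j|\le\tau^{-1}\sum_{j\ge1}\theta_j^2\le2B^2/\tau.$$

Hence $u^*$ lies in the convex hull $\mathcal U$ of the functions $\pm R\cos2\pi jx$, $0\le j\le m$, where $R=3B^2/\tau$.

Put $A=e^{B+1}$ and $\phi(s)=\min\{A,\max(A^{-1},e^s)\}$, and let $\Phi$ be a primitive of $\phi$. The functional

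$$J(u)=\int_0^1\{\Phi(u)-fu\}$$

is convex. Write $\Delta(u)=J(u)-J(u^*)$. Note that $f=\phi(u^*)$, that $\phi$ is nondecreasing and $A$-Lipschitz, and that $\phi'\ge1/A$ on $(-B-1,B+1)$. Therefore

$$\Delta(u)=\int_0^1\!\int_{u^*(x)}^{u(x)}\{\phi(s)-\phi(u^*(x))\}\,ds\,dx\ \ge\ \frac1{2A}\int_0^1\min\{(u-u^*)^2,|u-u^*|\}.$$

It follows that $\|u-u^*\|_1\le\sqrt{2A\Delta(u)}+2A\Delta(u)$. Put $\varepsilon=\tau^2/(200A)$. If $u\in\mathcal U$ and $\Delta(u)\le\varepsilon$, then $\|u-u^*\|_1\le\tau/5$. Each coefficient of $u$ is then within $2\tau/5$ of the corresponding $\theta_j$. Thresholding the coefficients with $j\ge1$ at $\tau/2$ recovers $t$.

To find such a $u$, set

$$\eta=\frac{\varepsilon}{6R},\qquad\alpha=\frac{\varepsilon}{6AR^2},\qquad u_0=0.$$

At step $i$, approximate all the numbers

$$\int_0^1\{f-\phi(u_i)\}\cos2\pi jx\,dx,\qquad0\le j\le m,\tag{4}$$

to within $\eta$. Choose $j$ for which the approximation has the largest absolute value. Let $v_i=\pm R\cos2\pi jx$, with the sign of that approximation, and put $u_{i+1}=(1-\alpha)u_i+\alpha v_i$. Since $u^*\in\mathcal U$ and $J$ is convex,

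$$\int\{f-\phi(u_i)\}(v_i-u_i)\ge\int\{f-\phi(u_i)\}(u^*-u_i)-2R\eta\ge\Delta(u_i)-2R\eta.$$

The Lipschitz property of $\phi$ and the bound $|v_i-u_i|\le2R$ give

$$\Delta(u_{i+1})\le(1-\alpha)\Delta(u_i)+2\alpha R\eta+2A\alpha^2R^2.$$

As $\Delta(u_0)\le AB^2$, we obtain $\Delta(u_i)\le e^{-\alpha i}AB^2+2\varepsilon/3$. This is at most $\varepsilon$ after $I=\lceil\alpha^{-1}\log(3AB^2/\varepsilon)\rceil$ steps. Note that $I\le\tau^{-O(1)}$ and $\log(1/\eta)\asymp\ell$, with constants depending only on $B$.

It remains to approximate (4). Lemma 2, applied once to the data, gives the coefficients of $f$ to within $\eta/2$. For the other term let $Z_i=\int\phi(u_i)\in[A^{-1},A]$. The function $u_i$ has at most $i$ terms and is known. We can therefore estimate $Z_i$ to within $\eta/8$ by Monte Carlo integration. We can also simulate $n$ observations from the density $\phi(u_i)/Z_i\le A^2$ by rejection. Apply Lemma 2 to them with accuracy $\eta/(8A)$ and multiply by the estimate of $Z_i$. This gives the coefficients of $\phi(u_i)$ to within $\eta/2$.

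All vectors are stored as lists of their nonzero entries. For large $C$ the sample size condition of Lemma 2 holds, and the total probability of failure is $O(In^{-3})\le1/n$. The cost bound follows from Lemma 2, because $\log\{2+\nu/\log(8A/\eta)\}\asymp\log(2+\nu/\ell)$. $\square$

*Remark 1* Fano's inequality applied to $f_1,\dots,f_m$ shows that selection needs at least of order $\tau^{-2}\log m$ observations. For fixed $\tau$, Theorem 1 thus reaches the statistical limit $\log m\asymp n$. Its cost is $n^{O(1)}m^{o(1)}$ as soon as $\log m=o(n)$.

### 3.2 From tests of uniformity to lattice decoding

We first show that a test can identify the coset containing the closest lattice point.

**Lemma 7** *Let $d\ge8$ and suppose that an $(m,\tau)$-test of cost $T\le2^d$ exists. Let $\Lambda,\Lambda',z,y,h$ be as in Lemma 3, with $64<N\le2m$. For every $P\ge1$, a classical procedure using independent draws of $D_{(\Lambda')^*,r}$ finds $h \bmod N$ with probability at least $1-2^{-P}$. The cost and the number of draws are polynomial in $T$, $P$, $\log N$ and the length of the input.*

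*Proof* Let $n\le T$ be the sample size of the test. We define a query with parameters $(h_0,M)$ and write $k=|h-h_0|_N$. For every

$$\beta'\in\{2\tau+i/(100n):0\le i\le50n\},$$

generate $n$ variables by Lemma 3, transform them by Lemma 4, and run the test. Repeat this $P'$ times independently. The answer to the query is "yes" if, for some $\beta'$, a majority of the runs reject.

Suppose that $k=0$ or $k\ge M$. For every $\beta'$ the sample is within $n4^{-d}\le2^{-8}$ of a uniform sample. Allowing $0.01$ for finite precision, each run rejects with probability at most $0.4$.

Suppose that $1\le k\le M/2$. Then $k\le m$, and some $\beta'$ is within $1/(100n)$ of $\beta$. For this $\beta'$ the sample is within $2^{-8}+1/200$ of a sample from $f_k$. Each run then rejects with probability at least $0.6$.

By Hoeffding's inequality, the answer is "no" in the first case and "yes" in the second, except with probability at most $(50n+1)e^{-P'/50}$. We use fresh draws for every query and assume from now on that no such error occurs.

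Suppose we know that $|h-h_0|_N<R$. Initially $h_0=0$ and $R=N$. If $R\ge16$, put $M=\lfloor R/2\rfloor$ and $s=\lfloor M/2\rfloor\ge R/5$. Make the queries $(h_0+is,M)$ for $|i|\le6$. For one of them the distance $k$ lies in $[1,s]$, so at least one answer is "yes". Any centre with the answer "yes" is at distance less than $M$ from $h$. Take it as the new $h_0$ and replace $R$ by $M$.

When $R<16$, query all centres within distance $16$ of $h_0$, with $M=2$. The answer is "yes" exactly at $h-1$ and $h+1$, which determines $h$. There are $O(\log N)$ queries in all, so $P'=O(P+\log T+\log\log N)$ suffices. $\square$

**Theorem 2** (Reduction) *For every $a>0$ there are $c_0\in(0,1)$ and $C_1$ with the following property. Suppose that an $(m,\tau)$-test of cost $T\le2^{c_0d}$ exists, and put*

$$q=\big\lceil\sqrt{\pi d/\ell}\,\big\rceil\le2\sqrt d.$$

*Consider $d$-dimensional instances of $\mathrm{BDD}_{3q}$ of bit length at most $d^a$.*

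*(i) If $m\ge(10q)^d$ and $d\ge d_0(a)$, a quantum circuit of size $(Td)^{C_1}$ solves every such instance with probability at least $2/3$.*

*(ii) If $0<\delta<1$, $\log m\ge C_1\delta^{-1}d\log d$ and $d\ge d_0(a,\delta)$, a classical randomized circuit of size $2^{C_1\delta d}(Td)^{C_1}$ does the same.*

*Proof* The bound on $q$ holds because $\ell\ge\log64>\pi$. Let $(\Lambda,\rho,y)$ be an instance, so that $\lambda_1(\Lambda)\ge3q\rho$.

(i) Fix a prime $N\in[(10q)^d,2(10q)^d]$. Then $64<N\le2m$. Apply Lemma 5 repeatedly with $Q=2q$ to obtain

$$\Lambda=\Lambda_0\supset\Lambda_1\supset\dots\supset\Lambda_d,$$

where each lattice has index $N$ in the preceding one. Bases in Hermite normal form, and vectors $z_i\in\Lambda_i\setminus\Lambda_{i+1}$, can be computed in time polynomial in $d$. Put

$$\rho_i=q^i\rho,\qquad r_i=\sqrt{d/2}\,/\rho_{i+1}.$$

With probability at least $1-d2^{-d}$,

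$$\lambda_1(\Lambda_i)\ge2^i\cdot3q\rho_i,\qquad i=0,\dots,d.\tag{5}$$

Assume (5). Then

$$\rho_i<\frac{\lambda_1(\Lambda_i)}2,\qquad r_i\lambda_1(\Lambda_i)\ge3\sqrt{d/2}\ge2\sqrt d,\qquad\pi r_i^2\rho_i^2=\frac{\pi d}{2q^2}\le\frac\ell2.\tag{6}$$

Thus (3) holds at every level.

Call a point *admissible at level $i$* if its coordinates are fractions with denominators at most $2^p$ and absolute values at most $(i+1)2^p$. Choose $p$ polynomial in $d$ and so large that the following are admissible at level $0$: the point $y$, the vectors $Nz_i$, and all oracle queries made in Lemma 6(ii) for the pairs $(\Lambda_i,\rho_i)$. At each level the logarithm of the number of admissible points is polynomial in $d$.

A *decoder at level $i$* is a deterministic classical circuit that returns the closest point of $\Lambda_i$ for every point admissible at that level and within distance $\rho_i$ of $\Lambda_i$. We construct decoders for $i=d,d-1,\dots,0$.

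At level $d$ use the first algorithm of Lemma 6(i). Its output differs from the closest point by at most $(2^{d/2}+1)\rho_d$. By (5) this is less than $\lambda_1(\Lambda_d)$, so the two points coincide.

Suppose that a decoder at level $i+1$ is available. By Lemma 6(ii) it lets us generate independent samples from $D_{\Lambda_{i+1}^*,r_i}$, each with error $2^{-\Omega(d)}$. Consider the procedure of Lemma 7 for $\Lambda_{i+1}\subset\Lambda_i$. Take $P$ polynomial in $d$ and so large that $2^{P-d}$ exceeds the number of admissible points. Generate once all the $(Td)^{O(1)}$ samples and coin tosses that the procedure needs, and store them.

With exact samples, the union bound shows that the stored values make the procedure correct simultaneously for all admissible points within distance $\rho_i$ of $\Lambda_i$, except with probability $2^{-d}$. With the generated samples this probability is at most

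$$2^{-d}+(Td)^{O(1)}2^{-\Omega(d)}.\tag{7}$$

Given such a point $x$, the new decoder first finds $h\in\{0,\dots,N-1\}$ such that the closest point lies in $hz_i+\Lambda_{i+1}$. The point $x-hz_i$ is admissible at level $i+1$ and lies within distance $\rho_i\le\rho_{i+1}$ of $\Lambda_{i+1}$. The decoder passes it to level $i+1$ and adds $hz_i$ to the result.

Because the samples are stored, the decoder at level $i$ calls the one at level $i+1$ only once. Sizes therefore add over the levels, and the whole construction has size $(Td)^{O(1)}$. For small $c_0$ and large $d$, the sum of $d2^{-d}$ and the $d$ bounds (7) is below $1/3$. Finally, apply the decoder at level $0$ to $y$.

(ii) Lemma 6(iii) with $k=\lceil\delta d\rceil$ gives an approximation factor $\gamma\le d^{O(1/\delta)}$ in time $2^{O(\delta d)}$ times a polynomial. Put $Q=\lceil d\gamma\rceil$ and fix a prime $N\in[(5Q)^d,2(5Q)^d]$. For large $C_1$ we have $N\le2m$. By Lemma 5, with probability at least $1-2^{-d}$ we obtain $\Lambda'\subset\Lambda$ of index $N$ with $\lambda_1(\Lambda')\ge3qQ\rho$.

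Construct a basis of $(\Lambda')^*$ one vector at a time. At each step, project the lattice orthogonally to the vectors already chosen. Find a primitive vector of the projected lattice that is shortest up to the factor $\gamma$, and lift it with the usual size reduction. By Lemma 6(iv), each projected lattice has a nonzero vector of length at most $d/\lambda_1(\Lambda')$. Hence all Gram–Schmidt vectors of the basis have length at most

$$\gamma d/\lambda_1(\Lambda')\le1/(3q\rho).$$

By Lemma 6(v) we can now sample classically from $D_{(\Lambda')^*,r}$ with $r=\sqrt{d/2}/(q\rho)$. Conditions (3) hold as in (6). Lemma 7 therefore finds $h$ such that $y-hz$ is within distance $\rho$ of $\Lambda'$.

The dual basis, taken in reverse order, is a basis of $\Lambda'$ whose Gram–Schmidt lengths are the reciprocals of those above. They are at least $3q\rho>2\rho$. The second algorithm of Lemma 6(i) thus decodes $y-hz$, and adding $hz$ gives the solution. $\square$

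*Remark 2* If $\ell$ is proportional to $d$, then $q$ is bounded. In that case part (i) uses only $O(d)$ bits of frequency and solves decoding with a constant gap.

### 3.3 Optimal cost and the polynomial threshold

**Theorem 3** (Optimal cost) *Let $\kappa$ be given by (1). For every $B\ge1$ there is $C_2$ such that, for all $m\ge3$ and $0<\tau\le1/64$, both $T_{\rm sel}(m,\tau,B)$ and $T_{\rm test}(m,\tau)$ are at most $e^{C_2\kappa}$. If (LQ) holds, there is $c_2>0$ such that both are at least $e^{c_2\kappa}$.*

*Proof* Put $K=L/\ell$. For the upper bound apply Theorem 1 with $n=\lceil Le^{C\kappa}\rceil$. This is allowed because $\kappa\ge\ell$. Since $\kappa\ge L/\log(2+L)$, we have $\log n=O(\kappa)$. Moreover, $\log x\le\sqrt x$ gives

$$2+\nu/\ell\ge3+K/\log(2+K)\ge\sqrt{2+K}.$$

Hence $L/\log(2+\nu/\ell)\le2\kappa$, and the cost is $e^{O(\kappa)}$.

For the lower bound it suffices to consider a test, of cost $T$ and sample size $n$. By Lemma 4, the total variation distance between samples from $f_0$ and $f_1$ is at most $n\tau$. Thus $T\ge n\ge1/(3\tau)$, and

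$$\log T\ge\ell/2.\tag{8}$$

Now put $d=\lfloor L/\{5\log(2+K)\}\rfloor$, so that $\kappa\le\ell+5(d+1)$. If $d$ is below a fixed constant, (8) proves the claim. Otherwise note that $\pi d/\ell\le K$. The number $q$ of Theorem 2 is therefore at most $1+\sqrt K\le2+K$, and

$$d\log(10q)\le5d\log(2+K)\le L.$$

Either $T>2^{c_0d}$, or Theorem 2(i) applies. In the second case the resulting circuit also solves $\mathrm{BDD}_{6\sqrt d}$, because $3q\le6\sqrt d$. Then (LQ) gives $(Td)^{C_1}\ge2^{cd}$. In both cases $\log T$ is at least a constant multiple of $d$. Together with (8) this completes the proof. $\square$

In particular, let $\tau=m^{-1/K}$ with $2\le K\le\log m/\log64$. Under (LQ) the optimal cost is $m^{\Theta(1/\log K)}$, although $m^{O(1/K)}\log m$ observations suffice. For fixed $\tau$ it is $m^{\Theta(1/\log\log m)}$.

We now let $m=m_n$ and $\tau=\tau_n$ depend on the sample size, and write $\ell_n=\log(1/\tau_n)$. A sequence of rules is *uniformly consistent* if $P_f(\hat t=t)\to1$ uniformly over $\mathcal F(m_n,\tau_n,B)$. Uniformity matters here, since for a single fixed $f$ a rule may ignore all but a slowly growing part of the list.

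**Theorem 4** (Polynomial threshold) *Fix $B\ge1$, let $C$ be the constant of Theorem 1, and suppose that $n^{-1/(2C)}\le\tau_n\le1/64$ for large $n$. Consider the condition*

$$\log m_n=O\Big(\log n\cdot\log\Big(2+\frac{\log n}{\ell_n}\Big)\Big).\tag{9}$$

*(i) If (9) holds, there is a uniformly consistent sequence of rules of cost $n^{O(1)}$.*

*(ii) Under (LQ), such a sequence exists only if (9) holds.*

*(iii) If $\tau_n$ is constant, (9) reads $m_n\le n^{O(\log\log n)}$, and it is necessary already under (LC).*

*Proof* (i) Condition (9) gives $\log m_n=O(\log^2n)$. For large $n$ we thus have $n\ge\tau_n^{-C}\log m_n$ and $\nu\ge\frac12\log n$. The cost in Theorem 1 is then $n^{O(1)}$.

(ii) Put $K=\log m_n/\ell_n$ and $u=\log n/\ell_n$. Theorem 3 gives $\kappa\le A\log n$ for some $A$ and all large $n$. Hence $K/\log(2+K)\le Au$. For $K\ge2$ the left side is at least $\sqrt{K/2}$, so in all cases $K\le2+2A^2u^2$. Therefore

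$$\log m_n\le A\log n\cdot\log(2+K)=O\big(\log n\cdot\log(2+u)\big).$$

(iii) Suppose that $(m_n,\tau)$-tests of cost $T\le n^A$ exist for all large $n$ and that (9) fails. Let $a,c$ be the constants in (LC), and put $\delta=\min\{1/2,c/(3C_1)\}$. Take $d=\lceil A'\log n\rceil$, with $A'$ so large that $T\le2^{c_0d}$ and $(Td)^{C_1}\le2^{cd/3}$ for large $n$.

Since (9) fails, $\log m_n\ge C_1\delta^{-1}d\log d$ for infinitely many $n$. Theorem 2(ii) then gives classical circuits of size at most $2^{2cd/3}$ for $\mathrm{BDD}_{6\sqrt d}$ in infinitely many dimensions. This contradicts (LC). $\square$

*Remark 3* The lower bound of Theorem 3 also applies to density estimators that do not select a model. Suppose that a rule of cost $T$ outputs a circuit for a function $\hat f$, and that $\|\hat f-f\|_1\le\tau/10$ with probability at least $3/4$ under each of $f_0,\dots,f_m$. We may truncate $\hat f$ to $[0,2]$. For $k\ge1$ we have $\|f_k-1\|_1\ge\int f_k\cos2\pi kx\,dx\ge\tau/3$. Hence Monte Carlo integration of $|\hat f-1|$ gives an $(m,\tau)$-test of cost $(T/\tau)^{O(1)}$. The test uses the same observations, so $T\ge1/(3\tau)$ and its cost is $T^{O(1)}$.

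*Remark 4* Removing the hypothesis from Theorem 4(iii) would show that NP has no polynomial-size circuits. Indeed, whether some empirical cosine coefficient exceeds a threshold is a question in NP. Two other matters are not settled here. We do not determine the constants in the exponents. Nor do we show that the cost in Theorem 1 is optimal for every prescribed sample size: Theorem 3 concerns the minimum over all sample sizes, and Theorem 4 concerns polynomial cost.

## Appendix

*Proof of Lemma 1* Put $b=\lceil p/(s+1)\rceil$ and $H_i=2^{\min(ib,p)}\mathbb Z_N$ for $0\le i\le s+1$. Then $H_0=\mathbb Z_N$, $H_{s+1}=\{0\}$, and consecutive indices are at most $2^b$.

Define distributions $\mu_i$ on $H_i$, starting from $\mu_0=\mu$. Draw $Y$ from $\mu_i$, and then draw $Y'$ from $\mu_i$ conditioned on the coset $Y+H_{i+1}$. Let $\mu_{i+1}$ be the law of $Y-Y'$. Thus

$$\mu_{i+1}(x)=\sum_{a\in H_i}\frac{\mu_i(a)\mu_i(a-x)}{\mu_i(a+H_{i+1})},\qquad\sum_{a\in H_i}\frac{\mu_i(a)}{\mu_i(a+H_{i+1})}=\frac{|H_i|}{|H_{i+1}|}.$$

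By induction, $A^{-1}\le|H_i|\mu_i(x)\le A$ on $H_i$. The coefficient $\hat\mu_i(j)$ depends only on $j\bmod|H_i|$. Parseval's identity and Jensen's inequality give

$$\sum_{j\bmod|H_i|}|\hat\mu_i(j)|^2\le A,\qquad\hat\mu_{i+1}(j)=E\big|E\{\chi(jY/N)\mid Y+H_{i+1}\}\big|^2\ge|\hat\mu_i(j)|^2.\tag{10}$$

To obtain $k$ draws of $\mu_{i+1}$, take $k$ draws of $\mu_i$ and a reserve of $3k$ further draws. Match each of the first $k$ with the first unused element of the reserve in the same coset of $H_{i+1}$. With an infinite reserve the differences would be exactly independent with law $\mu_{i+1}$.

A coset has probability $\omega\ge2^{-b}/A$. By Chernoff's inequality, it receives at most $3k\omega/2$ of the first draws and at least $3k\omega/2$ of the reserve, except with probability $2e^{-k\omega/12}$. The reserve therefore suffices except with probability $2^{b+1}\exp\{-k2^{-b}/(12A)\}$. Iterating, we obtain $k$ draws of $\mu_i$ from $4^ik$ draws of $\mu$.

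Put $\eta_i=\eta^{2^i}$. Choose $k$, polynomial in the stated parameters, so that the following holds with probability at least $1-\delta$. No reserve is exhausted, and for each $i\le s$ all empirical Fourier coefficients of $k$ draws of $\mu_i$ are within $\eta_i/4$ of the true ones. The second requirement follows from Hoeffding's inequality and a union bound over at most $N$ frequencies.

Let $\Gamma_{s+1}$ consist of the single residue modulo $1$. For $i=s,\dots,0$, examine the residues modulo $|H_i|$ that reduce to an element of $\Gamma_{i+1}$. Keep in $\Gamma_i$ those whose empirical coefficient has modulus at least $3\eta_i/4$.

By the first part of (10), $|\Gamma_i|\le4A\eta_i^{-2}$. At most $2^b|\Gamma_{i+1}|$ residues are examined at level $i$, which gives the cost bound. The algorithm stops if a list exceeds this size. By the second part of (10), if $|\hat\mu(j)|\ge\eta$, then $|\hat\mu_i(j)|\ge\eta_i$ for every $i$. Hence $j\in\Gamma_0$. $\square$

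*Proof of Lemma 2* The assumption on $n$ says that $u\ge C$, so $\nu$ is large when $C$ is large. Take $N=2^p\in[8\pi m/\eta,16\pi m/\eta)$ and note that $\log N=O(L+\nu)$. Let $\mu$ be the law of $Y_i=\lfloor NX_i\rfloor$, and let $\mu_n$ be the empirical distribution of the $Y_i$. Then $N\mu(a)\le A$, and

$$\Big|\hat\mu(j)-\int g(x)\chi(jx)\,dx\Big|\le2\pi m/N\le\eta/4,\qquad0\le j\le m.$$

Put $\varepsilon=e^{-\nu/3}\le\eta/4$. By Hoeffding's inequality, $\max_j|\hat\mu_n(j)-\hat\mu(j)|\le\varepsilon$ except with probability

$$4Ne^{-n\varepsilon^2/4}=4N\exp(-Le^{\nu/3}/4)\le n^{-3}/2.$$

The last step uses $\log n=\nu+\log L$ and holds for large $C$. Condition on data for which the bound holds.

Let $w=2+\lceil\log N/\log(1/(2\varepsilon))\rceil=O(1+L/\nu)$. Let $\sigma$ be the equal mixture of the uniform distribution and the convolution power $\mu_n^{*w}$. Any number of independent draws of $\sigma$ can be simulated from the data. Separating the frequencies with $|\hat\mu(j)|\le\varepsilon$ from the others, we get

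$$\sum_j|\hat\mu_n(j)|^w\le N(2\varepsilon)^w+4\sum_j|\hat\mu(j)|^2\le1+4A.$$

Hence $1/2\le N\sigma(a)\le1+2A$ for all $a$.

If $j\le m$ and $|\int g\cos2\pi jx\,dx|>\eta$, then $|\hat\mu_n(j)|\ge\eta/2$. Consequently $|\hat\sigma(j)|\ge\eta':=\frac12(\eta/2)^w$. Apply Lemma 1 to $\sigma$ with threshold $\eta'$, with $\delta=n^{-3}/2$ and with $s=\lfloor\frac12\log_2(2+u)\rfloor$. Put $g_j=\operatorname{Re}\hat\mu_n(j)$ for the listed $j\le m$, and $g_j=0$ otherwise. All errors are then at most $\eta$.

Finally,

$$\frac p{s+1}=O\Big(\nu+\frac L{\log(2+u)}\Big),\qquad2^s\log\frac1{\eta'}=O\Big(\sqrt u\,\Big(1+\frac L\nu\Big)\frac\nu u\Big)=O\Big(\nu+\frac L{\sqrt u}\Big).$$

Since $\nu\le\log n$, $p=O(n)$ and $\log(2+u)=O(\sqrt u)$, the cost is as claimed. $\square$

*Proof of Lemma 3* Let $W\sim D_{(\Lambda')^*,r}$. Poisson summation gives

$$F(x):=E\chi(\langle W,x\rangle)=\frac{\sum_{v\in\Lambda'}e^{-\pi r^2\|v+x\|^2}}{\sum_{v\in\Lambda'}e^{-\pi r^2\|v\|^2}}.$$

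The function $F$ is even, $\Lambda'$-periodic and at most $1$. Pairing $v$ with $-v$ shows that $F(x)\ge e^{-\pi r^2\|x\|^2}$. Write $y\in hz+\xi+\Lambda'$ with $\|\xi\|\le\rho$. By (3),

$$F(\xi)\ge\sqrt\tau\ge8\tau.\tag{11}$$

Comparing volumes shows that $\Lambda$ has at most $(2i+3)^d$ points of length at most $(i+1)\lambda_1(\Lambda)$. If $\|x\|\le\rho$ and $v\in\Lambda\setminus\{0\}$, then $\|v+x\|\ge\|v\|/2$. Using (3) again, we obtain for such $x$

$$\sum_{j=1}^{N-1}F(jz+x)\le\sum_{v\in\Lambda\setminus\{0\}}e^{-\pi r^2\|v\|^2/4}\le\sum_{i\ge1}\big\{(2i+3)e^{-\pi i^2}\big\}^d\le4^{-d}.\tag{12}$$

The last step holds because $\sum_{i\ge1}(2i+3)e^{-\pi i^2}<1/4$.

Since $Nz\in\Lambda'$, the number $N\langle W,z\rangle$ is an integer. With probability

$$\tfrac12\{1+\cos2\pi\langle W,y-h_0z\rangle\}$$

let $Y$ be its residue modulo $N$. Otherwise let $Y$ be uniform on $\mathbb Z_N$. Put $h_1=h-h_0$. For $j\not\equiv0 \pmod N$,

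$$E\chi(jY/N)=\tfrac12F(jz)+\tfrac14F((j+h_1)z+\xi)+\tfrac14F((j-h_1)z-\xi).$$

If $k\neq0$, a term equal to $F(\xi)/4$ occurs at each of $j\equiv\pm h_1$. By (12), all remaining terms add up to at most $4^{-d}$. By Fourier inversion, the law of $Y$ is within $4^{-d}$ in total variation of

$$a\mapsto N^{-1}\{1+\tfrac12F(\xi)\cos(2\pi ka/N)\}\tag{13}$$

when $k\ne0$, and of the uniform law when $k=0$.

Output $Y/N+Z\bmod1$, where $Z$ is independent of $Y$ and has the Fejér density

$$\frac{\sin^2\pi Mx}{M\sin^2\pi x},\qquad|x|\le1/2.$$

This density is bounded by $\min\{M,1/(4Mx^2)\}$, whose integral is at most $2$. It can therefore be simulated by rejection. Its Fourier coefficients are $(1-|j|/M)_+$.

A uniform $Y$ gives a uniform output. Since $M\le N/2$, the law (13) gives the density $1+\beta\cos2\pi kx$ with $\beta=\frac12F(\xi)(1-k/M)_+$. This proves (i), and (ii) follows from (11). $\square$

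*Proof of Lemma 4* Let $I_i$ denote the modified Bessel functions. Then

$$f_k(x)=\frac{e^{\tau\cos2\pi kx}}{I_0(\tau)}=1+\sum_{i\ge1}a_i\cos2\pi ikx,\qquad a_i=\frac{2I_i(\tau)}{I_0(\tau)}.$$

The coefficients do not depend on $k$ and satisfy $0<a_i\le2(\tau/2)^i$. Setting $x=0$ gives $\sum_ia_i=e^\tau/I_0(\tau)-1\le2\tau$. This proves the first claim.

Given $X$, choose $i\ge1$ with probability $a_i/\beta'$ and output $(X+U)/i$, where $U$ is uniform on $\{0,\dots,i-1\}$. With the remaining probability output a uniform variable. The weights decay geometrically, so the mixture can be truncated to any required accuracy.

This map preserves $f_0$. If $X$ has density $1+\beta\cos2\pi kx$, then $(X+U)/i$ has density $1+\beta\cos2\pi ikx$. The output therefore has density $1+(\beta/\beta')(f_k-1)$. Its total variation distance from $f_k$ is at most $\tau|\beta/\beta'-1|\le|\beta-\beta'|/2$. $\square$

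*Proof of Lemma 5* A nonzero homomorphism into $\mathbb Z_N$ is onto, so the index is $N$. At most $(2Q+1)^d\le(5Q/2)^d$ nonzero vectors of $\Lambda$ are shorter than $Q\lambda_1(\Lambda)$. None of them belongs to $N\Lambda$, because $N\ge Q$. Each therefore lies in the kernel with probability $(N^{d-1}-1)/(N^d-1)\le1/N$. The union bound completes the proof. $\square$
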